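# Stability Margins of PACE: Asymptotically Sharp Limits on Cost Misspecification in Linear Differential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies two-player linear quadratic differential games with private, positive definite state costs. In the Peer-Aware Cost Estimation (PACE) framework of Soltanian and Zhang, the agents predict a Nash equilibrium from common cost estimates, and each best-responds to the predicted policy of its peer. We determine how accurate fixed estimates must be for the two responses, applied together, to stabilize every plant with $n$ states. When the agents share one scalar input, the largest tolerable relative error is $2\pi/(3n)+O(n^{-2})$. When they share several inputs, it is $\pi/(3n)+O(n^{-2})$. With separate inputs it is zero, already for $n=2$. For shared inputs and estimates correct within a factor $\kappa$, damping the responses restores stability in every dimension, and the exact damping threshold is $1/(2+2\sqrt\kappa)$. Slow learning is no substitute. Under a continuous equilibrium selection, an unstable initial response drives arbitrarily small states to size at least of order $\alpha^{-1/2}$, where $\alpha$ is the learning rate.

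## 1 Introduction

Linear quadratic games are a standard model of shared control, in which a person and a machine act on one plant without knowing each other's objectives. Soltanian and Zhang (2025) proposed PACE for this setting. Both agents track the same estimates of the two cost matrices and solve the estimated game. Each then applies the gain that is optimal for its true cost against the predicted gain of its peer. Their Theorem 1 asserts convergence and stability under admissible initial policies, a small learning rate, and persistent excitation.

The predicted gains stabilize the plant, and each applied gain stabilizes it together with the peer's predicted gain. The two applied gains together may not. Take $\dot x=3x+u_1+u_2$, with both state weights equal to $3$ and both estimated as $24$. The predicted gains are $4$, the applied gains are $1$, and the closed loop is $\dot x=x$. Neither agent can test for this beforehand, since the outcome depends on both private costs. We therefore ask what prior accuracy rules it out.

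For a shared input the answer is a phase margin. The correction made by agent $k$ is described by a transfer function $H_k$, and an accurate estimate keeps $|H_k|$ near one. Stability is lost when $H_1+H_2=1$, which happens at phases $\pm\pi/3$. We find the rate at which additional states allow this phase to accumulate, and we construct games that attain that rate.

**Contributions.** **(1) Matching Bounds.** For shared inputs we obtain the worst-case margin with its exact leading constant. It has order $1/n$ even if each cost is known up to one scalar. For separate inputs there is no margin. **(2) An Exact Damping Threshold.** For shared inputs we determine how much the policy update must be damped to be stable in all dimensions. **(3) Consequences for Learning.** If the predicted equilibrium depends continuously on the estimates, these stability and instability results carry over to slow gradient learning.

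## 2 Related Works

**Games with Misspecified Objectives.** Ferguson et al. (2026) quantify the performance lost when agents plan with different game models. The closest stability result is that of Yıldırım, Collins and Ferguson (2026). They show by example that misaligned model predictive game controllers can destabilize a plant, and they give a sufficient matrix inequality for a given plant and given conjectures. Thömmes et al. (2026) study loss of stability along policy gradient dynamics. We know of no earlier margin for the PACE update that is uniform over plants, nor of a matching obstruction. Damping best responses is a classical device for computing equilibria (Başar, 1987).

**Robustness of Optimal Regulators.** Our starting point is the return difference identity of Kalman (1964), which underlies the classical regulator margins (Safonov and Athans, 1977). Those margins concern perturbations of the loop, whereas we perturb the costs of two regulators at once. Riccati perturbation bounds (Mania, Tu and Recht, 2019; Newton, Balzano and Seiler, 2026) allow cost errors, but their constants depend on the conditioning of the plant.

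**Gain and Phase of Rational Functions.** The principle that a gain error controls a phase error through the McMillan degree is due to Anderson and Green (1988); see also Sandberg, Lanzon and Anderson (2007). We need the best leading constant, together with extremal functions that arise simultaneously from one game. Our upper bound assigns a separate frequency to each state. This device is borrowed from polarization of polynomials, as in the Grace–Walsh–Szegő theorem, and from Agler's realizations on the polydisc. Our construction uses the cheap control limit (Kwakernaak and Sivan, 1972).

## 3 Preliminaries

**Problem Statement.** Agents $k\in\{1,2\}$ have dynamics and costs
$$\dot x=Ax+B_1u_1+B_2u_2,\qquad J_k=\int_0^\infty\big(x^\top Q_kx+\|u_k\|^2\big)\,dt,$$
where $x\in\mathbb R^n$, $u_k\in\mathbb R^m$, $Q_k\succ0$, and each $(A,B_k)$ is controllable. The peer of $k$ is $-k$. The common estimates are $\hat Q_1,\hat Q_2\succ0$.

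**Coupled Riccati Equations.** A *prediction* is a pair of symmetric matrices $\hat P_k$ such that, with $\hat K_k=B_k^\top\hat P_k$ and $F_k=A-B_{-k}\hat K_{-k}$,
$$F_k^\top\hat P_k+\hat P_kF_k-\hat K_k^\top\hat K_k+\hat Q_k=0,\qquad k=1,2,\tag{1}$$
and $\hat A=A-B_1\hat K_1-B_2\hat K_2$ is Hurwitz. An *instance* consists of a game, estimates, and a prediction.

**Policy Update.** Agent $k$ computes $K_k=B_k^\top P_k$ from the stabilizing solution of
$$F_k^\top P_k+P_kF_k-K_k^\top K_k+Q_k=0.\tag{2}$$
We let it apply the gain $\hat K_k+\gamma(K_k-\hat K_k)$, where $0<\gamma\le1$. PACE is the case $\gamma=1$. The closed-loop matrix is
$$A_\gamma=\hat A-\gamma\sum_kB_k(K_k-\hat K_k).$$
An instance is *stable* if $A_\gamma$ is Hurwitz, and *unstable* if $A_\gamma$ has an eigenvalue with positive real part. Throughout, $\tau=1-1/(2\gamma)\le 1/2$.

**Shared Inputs.** An instance is *shared* if $B_2=\nu B_1$ for a scalar $\nu\ne0$. Both experiments of Soltanian and Zhang are of this type. Replacing $B_2$ by $B_1$ and multiplying $Q_2,\hat Q_2,P_2,\hat P_2$ by $\nu^2$ preserves $A_\gamma$ and all relative errors. We therefore take $B_1=B_2=B$ for shared instances.

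## 4 Stability Margins of the PACE Policy Update

**Definition 1.** Let $0<a\le1\le b$ and $a<b$. An instance is **$(a,b)$-accurate** if
$$a^2\hat Q_k\preceq Q_k\preceq b^2\hat Q_k\tag{3}$$
for both agents. It is **$\kappa$-accurate** if $\kappa^{-1}\hat Q_k\preceq Q_k\preceq\kappa\hat Q_k$ for both. It is **proportional** if each $Q_k$ is a scalar multiple of $\hat Q_k$.

**Definition 2.** The **margin** $\kappa_{n,m}(\gamma)$ is the supremum of the $\kappa\ge1$ for which every $\kappa$-accurate shared instance with $n$ states and $m$ inputs is stable. Restricting to proportional instances defines $\kappa^{\rm prop}_{n,m}(\gamma)$.

### Shared Inputs

**Theorem 1.** *Fix $\gamma\in(1/4,1]$ and let $\vartheta=\arccos\tau$. As $n\to\infty$, uniformly in $m$,*
$$\kappa_{n,m}(\gamma)=1+\frac{2\vartheta}{\min(m,2)\,n}+O(n^{-2}),\qquad \kappa^{\rm prop}_{n,m}(\gamma)=1+\frac{4\vartheta}{\min(m,2)\,n}+O(n^{-2}).$$
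*For PACE, $\vartheta=\pi/3$.*

This follows from bounds that hold in every dimension. Given $(a,b)$, put
$$c=\frac{a+b}2,\quad\rho=\frac{b-a}2,\quad\varepsilon=\frac\rho c,\quad r=\sqrt{c^2+\rho^2},\quad\phi=\arcsin\varepsilon,\quad\chi=\arctan\varepsilon,$$
and $\ell=2n\varepsilon(1+20\varepsilon)/(1-\varepsilon)$.

**Theorem 2.** *Let $0<\gamma\le1$, and consider $(a,b)$-accurate shared instances with $n$ states and $m$ inputs.*

1. *If $m=1$, $(n-1)\phi\le\pi$, and $c\cos((n-1)\phi)-\rho>\tau$, all of them are stable.*
2. *If $\varepsilon\le1/2$, $\ell\le\pi$, and $c\cos\ell-\rho>\tau$, all of them are stable, for any $m$.*
3. *Suppose $r\cos(j\chi)<\tau$ for a positive integer $j$. Then an unstable instance exists for every $m$ and every $n\ge j+1$. For $m=1$ it can be chosen so that the estimated game has exactly one prediction.*
4. *If this $j$ is odd and $m\ge2$, an unstable instance exists for every $n\ge(j+3)/2$.*

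**Remark 1.** By the uniqueness in part 3, no rule for selecting among the stabilizing solutions of (1) can improve the leading term of $\kappa_{n,1}$.

### Damping and Separate Inputs

**Theorem 3.** *Let $\kappa>1$ and $\gamma_*=1/(2+2\sqrt\kappa)$. If $\gamma<\gamma_*$, every $\kappa$-accurate shared instance is stable, for all $n$ and $m$. If $\gamma>\gamma_*$, some shared single-input instance with $Q_k=\kappa\hat Q_k$ is unstable.*

**Remark 2.** In particular, the averaging choice $\gamma=1/2$ gives no dimension-free margin. Damping does not change which predictions are confirmed by play. The applied and predicted gains agree exactly when $K_k=\hat K_k$ for both agents, that is, at an equilibrium of the true game.

**Theorem 4.** *For every $\kappa>1$ and $\gamma\in(0,1]$, there is an unstable instance with $n=2$, $B_1=e_1$, $B_2=e_2$, and $Q_k=\kappa\hat Q_k$.*

### Belief Updates

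Let the estimates $\hat\theta^j=(\hat Q_1^j,\hat Q_2^j)$ change at times $t_j=jh$, so that $\dot x=A_\gamma(\hat\theta^j)x$ on $[t_j,t_{j+1}]$. Assume that the selected prediction is continuous on a closed ball $\mathcal U$ of positive definite estimates centered at $\hat\theta^0$. Assume also that, for constants $M,T$ and as long as $\hat\theta^0,\dots,\hat\theta^j\in\mathcal U$,
$$\|\hat\theta^{j+1}-\hat\theta^j\|\le M\alpha\int_{\max(0,\,t_{j+1}-T)}^{t_{j+1}}\|x\|^2dt.\tag{4}$$
The gradient step of PACE with a fixed history length satisfies (4). Its trajectory errors and their parameter derivatives are linear in the recent states, with coefficients bounded on $\mathcal U$.

**Theorem 5.** *Under these assumptions, if the initial instance is stable, then $x(t)\to0$ exponentially whenever $\alpha\|x(0)\|^2$ is small enough. If it is unstable, there are $c_0>0$ and a nonempty open cone such that*
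$$\sup_t\|x(t)\|\ge c_0\,\alpha^{-1/2}$$
*for every $\alpha>0$ and every $x(0)$ in the cone.*

**Proof of Theorems 1–5.** See Appendices A–C.

**Remark 3.** The instances of Theorem 2 admit a continuous selection (Lemma B.1). The admissibility hypothesis of Soltanian and Zhang can be read in two ways. If it means that $\hat A$ is Hurwitz, as the initialization of their algorithm suggests, then no learning rate makes $x=0$ Lyapunov stable on these instances under that selection. If it means that the applied gains stabilize the plant, it is a condition on both private costs, and Theorems 1–4 say what prior accuracy guarantees it.

## 5 Numerical Examples

The numbers below are evaluations of Theorems 2 and 3.

### Example 1: Shared Steering and Human–Robot Interaction

The steering model of Soltanian and Zhang has $n=4$ and $m=1$. For every shared plant of this size, the PACE update is stable when $\kappa\le1.65$. Their robot arm has $n=2$ and $m=1$, where $\kappa<(3+\sqrt5)/2$ suffices.

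### Example 2: The Dimension at Which a Given Accuracy Fails

The three middle columns refer to $\gamma=1$.

| $\kappa$ | Always stable, $m=1$ | Can be unstable, $m=1$ | Can be unstable, $m\ge2$ | $\gamma_*$ |
|---|---|---|---|---|
| 2 | $n\le2$ | $n\ge5$ | $n\ge4$ | 0.207 |
| 1.5 | $n\le5$ | $n\ge7$ | $n\ge5$ | 0.225 |
| 1.1 | $n\le21$ | $n\ge24$ | $n\ge13$ | 0.244 |
| 1.01 | $n\le210$ | $n\ge212$ | $n\ge107$ | 0.249 |

## 6 Conclusion and Future Works

With shared inputs, a stability guarantee for the PACE update that uses only dimension and relative accuracy can tolerate errors of order $1/n$ and no more. With separate inputs it can tolerate none. These are worst-case statements: the extremal shared plants have widely separated time scales, and a particular plant may be far more robust. The exact margin at finite $n$ and the convergence of the estimates under damping are not settled here.

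## Appendix A: Bounds on a Single Response

Let $\Pi=\{s:\operatorname{Re}s\ge0\}$ and $\operatorname{He}X=(X+X^*)/2$. For a shared instance define
$$H_k(s)=I+(K_k-\hat K_k)(sI-\hat A)^{-1}B.$$
The identity $\det(I+XY)=\det(I+YX)$ gives
$$\det(sI-A_\gamma)=\gamma^m\det(sI-\hat A)\,\det\big(H_1(s)+H_2(s)-2\tau I\big).\tag{5}$$
Hence the instance is stable if $\operatorname{He}H_k(s)\succ\tau I$ on $\Pi$ for both agents.

In this appendix we fix one agent satisfying (3) and drop its index. By (2), all complex $x,u$ satisfy Kalman's identity
$$\|u+Kx\|^2=\|u\|^2+x^*Qx+2\operatorname{Re}\,x^*P(Fx+Bu).\tag{6}$$
By (1), the same holds for $\hat K,\hat Q,\hat P$.

The matrices $P,\hat P\succ0$ are optimal values over the same set of stabilizing feedbacks for $(F,B)$. Since $a\le1\le b$, comparing the running costs gives $a^2\hat P\preceq P\preceq b^2\hat P$. Choose real state coordinates in which $P$ and $\hat P$ are both diagonal. This does not change $H(s)$.

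**Lemma A.1 (One Frequency per State).** *For every diagonal $Z$ with entries in $\Pi$, the matrix $Z-\hat A$ is invertible, and all singular values of*
$$H(Z)=I+(K-\hat K)(Z-\hat A)^{-1}B$$
*lie in $[a,b]$. When one entry of $Z$ ranges over $\Pi$, the closure of the set of values of $H$ is a disc $\{X_0+tN:t\in\mathbb C,\ |t|\le1\}$.*

**Proof.** Because $\hat P$ is diagonal,
$$\operatorname{Re}\,x^*\hat PZx=\sum_j\hat P_{jj}|x_j|^2\operatorname{Re}z_j\ge0.$$
The corresponding quantity for $P$ lies between $a^2$ and $b^2$ times this one. If $Zx=\hat Ax$, the hatted form of (6) with $u=-\hat Kx$ gives $x^*\hat Qx\le0$, so $x=0$.

Given $v$, put $x=(Z-\hat A)^{-1}Bv$ and $u=v-\hat Kx$. Then $Fx+Bu=Zx$, $u+\hat Kx=v$, and $u+Kx=H(Z)v$. Comparing the two forms of (6) term by term gives $a\|v\|\le\|H(Z)v\|\le b\|v\|$.

Let $Z'$ be $Z$ with $z_j$ replaced by zero, and let $R=(Z'-\hat A)^{-1}$. The Sherman–Morrison formula gives
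$$H(Z)=H(Z')-\frac{z_j}{1+z_jR_{jj}}\,(K-\hat K)Re_je_j^\top RB.$$
If the last matrix is zero, the disc is a point. Otherwise the Möbius factor is bounded on $\Pi$, so the closure of its image is a disc. ∎

**Lemma A.2 (One Input).** *If $m=1$ and $(n-1)\phi\le\pi$, then $\operatorname{Re}H(s)\ge c\cos((n-1)\phi)-\rho$ on $\Pi$.*

**Proof.** The function $H(Z)$ has no zeros on the convex set $\Pi^n$. For real $Z$ it is real, and $H(tI)\to1$ as $t\to\infty$, so it is positive there. It therefore has a continuous argument $\theta(Z)$ that vanishes for real $Z$. By uniqueness of this argument, $\theta(\bar Z)=-\theta(Z)$.

Let $\mathbb D(\psi)$ be the closed disc with center $ce^{i\psi}$ and radius $\rho$. Its points have arguments within $\phi$ of $\psi$. Every disc in the annulus $a\le|w|\le b$ lies in some $\mathbb D(\psi)$: if it has center $c'e^{i\psi}$ and radius $\rho'$, then $|c-c'|+\rho'\le\rho$.

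Pass from $\bar sI$ to $sI$ by changing one entry at a time. By Lemma A.1, the values swept by the $j$th entry lie in some $\mathbb D(\psi_j)$. After shifting $\psi_j$ by a multiple of $2\pi$, we have $|\theta-\psi_j|\le\phi$ throughout that sweep. Consecutive sweeps share a matrix $Z$, so $|\psi_n-\psi_1|\le2(n-1)\phi$.

Consider the set of $\psi$ with $|\psi-\theta(sI)|\le\phi$ and $H(s)\in\mathbb D(\psi)$. It is an interval, since $|H(s)-ce^{i\psi}|$ increases with $|\psi-\theta(sI)|$. It contains $\psi_n$, and by conjugation it contains $-\psi_1$. So it contains their midpoint $\psi$, which satisfies $|\psi|\le(n-1)\phi$. Finally, $\operatorname{Re}w\ge c\cos\psi-\rho$ on $\mathbb D(\psi)$. ∎

**Lemma A.3 (Several Inputs).** *If $\varepsilon\le1/2$ and $\ell\le\pi$, then $\operatorname{He}H(s)\succeq(c\cos\ell-\rho)I$ on $\Pi$.*

**Proof.** Let $X(t)=X_0+tN$ be a disc from Lemma A.1, divided by $c$. Its singular values lie in $[1-\varepsilon,1+\varepsilon]$. From
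$$X(t)^*X(t)-X(-t)^*X(-t)=4\operatorname{He}(tX_0^*N)$$
we get $\|\operatorname{He}(wX_0^*N)\|\le\varepsilon$ whenever $|w|=1$. Hence $\|X_0^*N\|\le2\varepsilon$ and $\|N\|\le4\varepsilon$.

Write $X(t)=US$ in polar form. Then $\|U-X_0\|\le5\varepsilon$, so $\|\operatorname{He}(wU^*N)\|\le\varepsilon+20\varepsilon^2$ for $|w|=1$. Move $t$ along a chord at unit speed. The skew-Hermitian matrix $\Omega=U^*\dot U$ satisfies
$$\Omega S+S\Omega=U^*\dot X-\dot X^*U.$$
The right side has norm at most $2(\varepsilon+20\varepsilon^2)$, and $S\succeq(1-\varepsilon)I$. The integral formula for this Lyapunov equation gives $\|\dot U\|\le\varepsilon(1+20\varepsilon)/(1-\varepsilon)$. Chords have length at most two, so $U$ travels a length of at most $\ell/n$ along each.

For $t_0>0$, join $H(t_0I)$ to $H(sI)$ by $n$ such chords. For a unit vector $v$, the point $Uv$ travels at most $\ell$ on the unit sphere. As $t_0\to\infty$, its starting point tends to $v$. So the polar factor $U$ of $H(s)$ satisfies $\operatorname{Re}v^*Uv\ge\cos\ell$. The claim follows from $\|H(s)-cU\|\le\rho$. ∎

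## Appendix B: Construction of Unstable Games

We use two published results.

- **Strict KYP lemma** (Rantzer, 1996). Let $A_*$ be Hurwitz. For symmetric $Y$, let $\mathcal L(Y)$ be the symmetric matrix of the form $(z,v)\mapsto2z^\top Y(A_*z+B_*v)$. Suppose a real symmetric $W$ satisfies $\xi^*W\xi>0$ for all $\xi=((i\omega I-A_*)^{-1}B_*v,\,v)$ with $v\ne0$ and $\omega\in\mathbb R\cup\{\infty\}$. Then $W-\mathcal L(Y)\succ0$ for some real symmetric $Y$.
- **Strict bounded real lemma** (Petersen, Anderson and Jonckheere, 1991). If $W\succeq0$ and some $X\succ0$ satisfies $\hat A^\top X+X\hat A+XBB^\top X+W\prec0$, then the corresponding equation has a solution $X\succeq0$.

Let $\mathcal M$ be the open set of complex $m\times m$ matrices with all singular values in $(a,b)$. A *pair of order $d$* consists of two real transfer matrices
$$G_k(s)=D_k+C_k(sI-A_*)^{-1}B_*$$
that map $\Pi\cup\{\infty\}$ into $\mathcal M$. Here $A_*$ is a Hurwitz $d\times d$ matrix, $(A_*,B_*)$ is controllable, and $D_k=D_k^\top\succ0$. The pair is *critical* if $\det(G_1+G_2-2\tau I)$ has an isolated zero with positive real part.

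**Lemma B.1 (Realization by a Game).** *A critical pair of order $d$ yields an unstable shared instance with $d+m$ states in which (3) holds strictly. Its prediction extends smoothly to nearby estimates.*

**Proof.** For small $\eta>0$ and large $L$, use the state $x=(z,v)$ and set
$$F=\begin{pmatrix}A_*&B_*\\0&-\eta LI\end{pmatrix},\quad B=\begin{pmatrix}0\\LI\end{pmatrix},\quad\hat K=(0\ \ I),\quad K_k=(C_k\ \ D_k),\quad A=F+B\hat K.$$
The pair $(A,B)$ is controllable because $(A_*,B_*)$ is.

Fix $k$ and drop the index. The KYP lemma applies to $b^2\hat K^\top\hat K-K^\top K$ and to $K^\top K-a^2\hat K^\top\hat K$. Call the resulting matrices $Y_+$ and $Y_-$, and solve $b^2\hat Y-Y=Y_+$, $Y-a^2\hat Y=Y_-$. Then
$$\hat Q^0=\hat K^\top\hat K-\mathcal L(\hat Y),\qquad Q^0=K^\top K-\mathcal L(Y)$$
satisfy $a^2\hat Q^0\prec Q^0\prec b^2\hat Q^0$. In particular, both are positive definite.

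The matrix $A_z=A_*-B_*D^{-1}C$ is Hurwitz, because $\det G$ has no zeros in $\Pi$. Restricting $Q^0$ to $v=-D^{-1}Cz$ gives $A_z^\top Y+YA_z\prec0$, so $Y\succ0$. Restricting $\hat Q^0$ to $v=0$ likewise gives $\hat Y\succ0$. Define
$$P=\begin{pmatrix}Y&C^\top/L\\C/L&D/L\end{pmatrix},\qquad\hat P=\begin{pmatrix}\hat Y&0\\0&I/L\end{pmatrix},$$
$$Q=K^\top K-F^\top P-PF,\qquad\hat Q=\hat K^\top\hat K-F^\top\hat P-\hat PF.$$
Then $B^\top P=K$ and $B^\top\hat P=\hat K$, so (1) and (2) hold with $F_1=F_2=F$. The matrix $\hat A=F-B\hat K$ is block triangular and Hurwitz.

Both $Q-Q^0$ and $\hat Q-\hat Q^0$ are $O(\eta+1/L)$. For small $\eta$ and $1/L$, therefore, $Q,\hat Q,P\succ0$ and (3) is strict. The solution $P$ is stabilizing because
$$(F-BK)^\top P+P(F-BK)=-Q-K^\top K\prec0.$$

Eliminating $z$ shows that $s\in\Pi$ is an eigenvalue of $A_\gamma$ exactly when
$$\det\big((\eta+s/L)I+\gamma(G_1(s)+G_2(s)-2\tau I)\big)=0.$$
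By Hurwitz's theorem, the critical zero persists for small $\eta$ and $1/L$.

Finally, linearize (1) in $(\hat P_1,\hat P_2)$. On the sum and the difference of the two increments, the derivative acts as the Lyapunov operator of $F-2B\hat K$ and of $F$, respectively. Both matrices are Hurwitz, so the implicit function theorem applies. ∎

The *disc on $[X,X']$* is the set $\{X+\lambda(X'-X):\lambda\in\mathbb C,\ |\lambda-\frac12|\le\frac12\}$.

**Lemma B.2 (Adding a Time Scale).** *Take a pair of order $d$ and $\omega\in\{0,1\}$. Suppose the disc on $[G_k(i\omega),G_k(i\omega)+N_k]$ lies in $\mathcal M$ for both $k$. For small $\delta>0$ the following hold.*

1. *If $\omega=0$ and $N_k=y_ke^\top$ with real vectors $y_k$ and $e\ne0$, the functions $G_k+\delta N_k/(s+\delta)$ form a pair of order $d+1$.*
2. *If $\omega=1$ and $m=1$, the functions $G_k+\delta N_k/(s-i+\delta)+\delta\bar N_k/(s+i+\delta)$ form a pair of order $d+2$.*

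**Proof.** In the first case, add the real state $\dot\xi=-\delta\xi+\delta e^\top v$. In the second, add the real and imaginary parts of $\dot\xi=(i-\delta)\xi+\delta v$. These states serve both functions. For small $\delta$ their eigenvalues are new, so controllability is preserved. The matrices $D_k$ do not change.

On $\Pi\cup\{\infty\}$, each factor $\delta/(s\mp i\omega+\delta)$ lies in $|\lambda-\frac12|\le\frac12$. As $\delta\to0$, it tends to zero uniformly outside any neighborhood of $\pm i\omega$. Hence the new values are uniformly close to the union of the old range, the given disc, and its conjugate. This union is a compact subset of $\mathcal M$. ∎

Taking $y_k=0$ raises the order by one without changing the functions. Appending zero columns to $B$ raises $m$ without changing $A_\gamma$. It therefore suffices to construct each example in the smallest dimensions claimed.

**Lemma B.3 (Following a Polygon).** *Let $m=1$, and take a pair of order $d$ with $G_1(i)=w_0$ and $G_2(i)=\bar w_0$. Suppose the discs on $[w_{l-1},w_l]$, $1\le l\le p$, lie in $\mathcal M$, and $\operatorname{Re}w_{p-1}>\tau>\operatorname{Re}w_p$. Then there is a critical pair of order $d+2p$.*

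**Proof.** Apply Lemma B.2(2) successively, with $N_1=w_l-G_1(i)$ and $N_2=\bar w_l-G_2(i)$. After step $l$, the values at $i$ are as close to $w_l$ and $\bar w_l$ as we wish. Since $\mathcal M$ is open, the next step is allowed.

In the last step put $s=i+\delta\zeta$. As $\delta\to0$, the new function $(G_1+G_2)/2-\tau$ converges locally uniformly on $\operatorname{Re}\zeta>0$ to
$$\frac{\beta\zeta+\beta'}{1+\zeta}.$$
Here $\beta'=\operatorname{Re}w_p-\tau<0$, and $\beta$ is close to $\operatorname{Re}w_{p-1}-\tau>0$. The zero $-\beta'/\beta$ has positive real part, and it persists by Hurwitz's theorem. ∎

**Lemma B.4 (Reduction to Proportional Costs).** *For every shared instance with $\hat Q_k\prec Q_k\prec\kappa\hat Q_k$, there is a shared instance with $Q_k'=\kappa\hat Q_k'$ and the same $B$ and $A_\gamma$.*

**Proof.** Put $S=BB^\top$, $E_k=Q_k-\hat Q_k$, and $\Delta_k=P_k-\hat P_k$. Equations (1) and (2) are together equivalent to
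$$\hat A^\top\hat P_k+\hat P_k\hat A+\hat P_kS\hat P_k+\hat Q_k=0,\qquad\hat A^\top\Delta_k+\Delta_k\hat A-\Delta_kS\Delta_k+E_k=0.$$
Let $\hat Q_k'=E_k/(\kappa-1)$, so that $0\prec\hat Q_k'\prec\hat Q_k$. By the bounded real lemma, the first equation has a solution $\hat P_k'$ when $\hat Q_k$ is replaced by $\hat Q_k'$. Set
$$A'=\hat A+S(\hat P_1'+\hat P_2'),\qquad P_k'=\hat P_k'+\Delta_k,\qquad Q_k'=\hat Q_k'+E_k=\kappa\hat Q_k'.$$
Both equations hold for the new data. The matrices $\hat A$, $\hat A-S\Delta_k$ and $A_\gamma$ are unchanged, so the solutions remain stabilizing. Controllability is preserved under feedback. ∎

**Lemma B.5 (Uniqueness of the Prediction).** *In Lemma B.1, let $m=1$ and fix a sufficiently small $\eta\in(0,1)$. For large $L$, the estimated game has exactly one prediction.*

**Proof.** Take any prediction. Let $f_A,f_k,f_0,f_*$ be the characteristic polynomials of $A,F_k,\hat A,A_*$, and put $x(s)=\operatorname{adj}(sI-A)B$. Since $\det(sI-A+BK)=f_A+Kx(s)$, we have $f_0=f_1+f_2-f_A$.

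The hatted form of (6), with $u=f_k(s)$, gives $|f_0|^2-|f_k|^2=x^*\hat Q_kx$ on the imaginary axis. The right side does not depend on the prediction. Evaluating it at the constructed prediction gives $(1+2\eta)L^2|f_*|^2$.

Substitute $Ls$ for $s$ and make all polynomials monic again. With $p=1-\eta$ and $q=1+2\eta>p^2$, we obtain
$$|f_1+f_2-f_A|^2=|f_k|^2+q|f_*|^2\ \text{ on }i\mathbb R,\qquad f_A=(s-p)f_*.\tag{7}$$
Here $f_*$ is Hurwitz and tends to $s^d$ as $L\to\infty$.

*The limiting equation.* Suppose $f_*=s^d$, with any real $p$ and any $q\ge0$. Since $|f_1|=|f_2|$, these polynomials vanish to the same order at zero, with lowest coefficients $\beta_1=\pm\beta_2\ne0$. An order below $d$ would force $(\beta_1+\beta_2)^2=\beta_1^2$, which is impossible. Thus
$$f_k=s^d(s+\eta_k),\qquad(\eta_1+\eta_2+p)^2=\eta_k^2+q.$$
For $p=q=0$ this forces $f_k=s^{d+1}$.

*Convergence.* The roots of $f_1,f_2$ stay bounded as $L\to\infty$. Otherwise, rescaling by their largest modulus would give a limit with $p=q=0$ and a root of modulus one. In any subsequential limit, $q>p^2$ excludes $\eta_1=-\eta_2$, so $\eta_1=\eta_2$. Stability of $f_0$ then gives $2\eta_1+p=\sqrt{\eta_1^2+q}$, whose only solution is $\eta$. Hence $f_k\to s^d(s+\eta)$, uniformly over predictions.

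*Uniqueness.* Let $g_t=f_1+f_2-tf_A$ for $0\le t\le4/3$. If $g_t(i\omega)=0$, then $|f_A|^2\ge|f_0|^2\ge q|f_*|^2$ at that point, so $\omega^2\ge q-p^2$. This is impossible for large $L$, because $g_t\to s^d((2-t)s+2\eta+tp)$ uniformly in $t$. Since $g_1=f_0$ is Hurwitz and the degree is constant, every $g_t$ is Hurwitz.

The function $(f_1-f_2)/g_0$ is stable, strictly proper, and has zero real part on $i\mathbb R$. So $f_1=f_2$. Now (7) reads
$$|3f_1-2f_A|^2=|f_A|^2+3q|f_*|^2,$$
which determines the monic Hurwitz polynomial $3f_1-2f_A=\frac32g_{4/3}$. Controllability then determines the gains, and (1) determines $\hat P_k$. ∎

## Appendix C: Proofs of the Theorems

**Proof of Theorem 2.** Parts 1 and 2 follow from (5) and Lemmas A.2 and A.3.

For parts 3 and 4, note that $r>c>1/2\ge\tau$. Keep $c$ and $\mathcal M$ fixed and decrease $\rho$ slightly, updating $r$ and $\chi$. Matrices with singular values in $[c-\rho,c+\rho]$ now belong to $\mathcal M$. We can keep $r\cos(j\chi)<\tau$. We can also arrange that $r\cos(l\chi)\ne\tau$ for $0\le l\le j$, since each of these expressions is analytic in $\rho$ and equals $c$ at $\rho=0$.

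*Part 3.* We may take $j$ minimal, and then $j\ge2$. Since $re^{i(l\pm1)\chi}=e^{il\chi}(c\pm i\rho)$, the disc on $[re^{i(l-1)\chi},re^{i(l+1)\chi}]$ has center $ce^{il\chi}$ and radius $\rho$. It lies in $\mathcal M$.

For even $j$, start from the constant pair $G_1=G_2=r$. For odd $j$, start from the pair of order one
$$G_{1,2}(s)=c\pm\rho\,\frac{s-1}{s+1},$$
whose values at $i$ are $re^{\pm i\chi}$. Apply Lemma B.3 to the vertices $re^{il\chi}$ with $0\le l\le j$ and $l\equiv j\pmod2$. This gives a critical pair of order $j$. Lemmas B.1 and B.5 complete the proof.

*Part 4.* Let $m=2$, let $R(\theta)$ be the planar rotation, and put
$$X(\theta_1,\theta_2)=r\,[\,R(\theta_1)e_1\ \ R(\theta_2)e_2\,].$$
The disc on $[X(\theta-2\chi,\theta),X(\theta+2\chi,\theta)]$ consists of the matrices
$$rR(\theta)\begin{pmatrix}\cos2\chi&0\\\zeta\sin2\chi&1\end{pmatrix},\qquad|\zeta|\le1.$$
Their singular values have product $(c-\rho)(c+\rho)$, and their sum of squares is at most $2r^2=(c-\rho)^2+(c+\rho)^2$. So they lie in $[c-\rho,c+\rho]$. The same holds when the second column moves.

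Start from the constant function
$$G_1=X(-\chi,\chi)=\begin{pmatrix}c&-\rho\\-\rho&c\end{pmatrix}\succ0,$$
and maintain $G_2=JG_1J$ with $J=\operatorname{diag}(1,-1)$. Use Lemma B.2(1) to move $G_1(0)$ through
$$X(3\chi,\chi),\quad X(3\chi,5\chi),\quad X(7\chi,5\chi),\ \dots$$
Each step changes the same single column of both functions, so it costs one state.

After $(j-1)/2$ steps, one diagonal entry of $G_1(0)$ equals $r\cos(j\chi)<\tau$. Both diagonal entries equal $c>\tau$ at infinity. Since $G_1+G_2$ is twice the diagonal part of $G_1$, the determinant of $G_1+G_2-2\tau I$ has an isolated positive real zero. Lemma B.1 gives an unstable instance with $(j+3)/2$ states. ∎

**Proof of Theorem 1.** Put $\mu=\min(m,2)$. Since $a\le1\le b$, we have $c,r=1+O(\varepsilon)$ and $\rho=O(\varepsilon)$, with absolute constants. Also $\sin\vartheta>0$. Let
$$\varepsilon_\pm=\frac{\vartheta\pm M/n}{\mu n},$$
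where $M$ is a large constant depending on $\gamma$, and let $n$ be large.

At $\varepsilon_-$, the angle $(n-1)\phi$ for $m=1$, or $\ell$ for $m\ge2$, equals $\vartheta-M/n+O(1/n)$. The error term is independent of $M$. Lemmas A.2 and A.3 therefore give $\operatorname{He}H_k\succ\tau I$.

At $\varepsilon_+$, take $j=n-1$ for $m=1$ and $j=2n-3$ for $m\ge2$. Then $j\chi=\vartheta+M/n+O(1/n)$, so $r\cos(j\chi)<\tau$ and an unstable instance exists.

For $\kappa$-accurate instances, $\kappa=b/a=(1+\varepsilon)/(1-\varepsilon)$. This gives the first formula.

In a proportional instance, each agent satisfies (3) with $(a,b)=(1,\sqrt\kappa)$ or $(1/\sqrt\kappa,1)$. In both cases $\kappa=((1+\varepsilon)/(1-\varepsilon))^2$. The stability argument treats each agent separately, so it applies at $\varepsilon_-$. At $\varepsilon_+$, construct the instance with $(a,b)=(1,\sqrt\kappa)$ and apply Lemma B.4. This gives the second formula. ∎

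**Proof of Theorem 3.** The condition $\gamma<\gamma_*$ means $\tau<-\sqrt\kappa$. Lemma A.1 gives $\|H_k(s)\|\le\sqrt\kappa$ on $\Pi$, so (5) gives stability.

If $\gamma>\gamma_*$, take $(a,b)=(1,\sqrt\kappa)$ and $m=1$. The annulus $\mathcal M$ contains a point with real part below $\tau$. Join $c$ to it by a path in $\mathcal M$. Approximate the path by a polygon with no vertex on $\operatorname{Re}w=\tau$, and with edges so short that their discs lie in $\mathcal M$. Stop at the first vertex to the left of that line. Starting from $G_1=G_2=c$, apply Lemmas B.3, B.1 and B.4. ∎

**Proof of Theorem 4.** For $L>1$ put $w_k=e_k-Le_{-k}$ and
$$A=\begin{pmatrix}0&-L\\-L&0\end{pmatrix},\qquad\hat Q_k=w_kw_k^\top+2e_{-k}e_{-k}^\top,\qquad\hat P_k=w_kw_k^\top+e_{-k}e_{-k}^\top.$$
Each $(A,e_k)$ is controllable, $\hat K_k=w_k^\top$, and $\hat A=-I$. Since $w_k^\top F_k=0$ and $e_{-k}^\top F_k=-e_{-k}^\top$, equation (1) holds.

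For $Q_k=\kappa\hat Q_k$, equation (2) has the solution $P_k=\sqrt\kappa\,w_kw_k^\top+\kappa\,e_{-k}e_{-k}^\top$. It is positive definite and hence stabilizing. The vector $(1,1)^\top$ is an eigenvector of $A_\gamma$ with eigenvalue
$$-1+\gamma(\sqrt\kappa-1)(L-1),$$
which is positive for large $L$. ∎

**Proof of Theorem 5.** Up to and including the first exit from $\mathcal U$, summing (4) gives
$$\|\hat\theta^j-\hat\theta^0\|\le M'\alpha\int_0^{t_j}\|x\|^2dt\tag{8}$$
for a constant $M'$.

In the stable case, shrink $\mathcal U$ so that a positive definite quadratic form $V$ satisfies $\dot V\le-\|x\|^2$ for all estimates in $\mathcal U$. The right side of (8) is then at most $M'\alpha V(x(0))$. If this is less than the radius of $\mathcal U$, the estimates never leave $\mathcal U$, and $V$ decays exponentially.

In the unstable case we use a Chetaev function. Choose $\sigma>0$ such that $A_\gamma(\hat\theta^0)-\sigma I$ has an eigenvalue with positive real part and none on the imaginary axis. Solve Lyapunov equations on its stable and unstable subspaces, and shrink $\mathcal U$. This gives a form $V=x^\top Wx$ that takes some positive value and satisfies
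$$\dot V\ge2\sigma V+\|x\|^2$$
for all estimates in $\mathcal U$.

Let $V(x(0))>0$. If the estimates stay in $\mathcal U$, then $V$ is unbounded, and so is $x$. Otherwise, at the first exit time $t_j$, inequality (8) bounds the radius of $\mathcal U$ by
$$M'\alpha V(x(t_j))\le M'\alpha\|W\|\,\|x(t_j)\|^2.$$
This is the claimed bound. ∎
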